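# Weak Supervision Across Resolutions: The Sample Complexity of Calibrating Sequence Labels from Frames

Claude

*Autonomous unpublished manuscript*

## Abstract

Weak supervision learns the accuracy of a source without ground truth by comparing it with two other sources that vote on the same label. In sequential data these partners are often missing: one source labels a whole video, while the rest label its $T$ frames. We determine, up to polynomial factors, how many unlabeled sequences are needed to calibrate a source across resolutions. For every rule relating the sequence label to the frame labels, the answer is the cost of approximating that rule from noisy frames. The approximation must be uniform for a general source, one-sided under parameter reduction, and only correct in sign once a distribution prior or a second source is added. For the majority rule, the three sample complexities are $e^{\Theta(T)}$, $e^{\Theta(T^{1/3})}$ and $\Theta(T)$. For an arbitrary rule, the logarithms of the first two are polynomially related to its decision tree depth. We reduce all counting rules to a univariate approximation problem, and we prove a trichotomy for rules computed by finite automata.

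## 1 Introduction

Weak supervision replaces hand labels with noisy heuristics whose accuracies are learned from unlabeled data [5, 17]. The standard guarantees require three conditionally independent sources for each label [2, 7, 10].

Consider a video that counts as basketball when most of its frames show the game. Several detectors vote on each frame, and one heuristic votes on the entire clip. Sala et al. [18] introduced the Dugong framework for such *multi-resolution* sources. It relies on two devices: *parameter reduction* and a user-supplied *distribution prior*. Their error bound falls from exponential to linear in $T$ under parameter reduction, provided that every source has two conditionally independent partners.

Such partners are scarce at coarse resolutions. The BAV, Basketball and Gait tasks in [18] each have at least three frame-level sources, but they have zero, one and two sequence-level sources, respectively. Individual frame votes cannot in general fill the gap. They are dependent given the sequence label, and each may be uncorrelated with it. Denoising the frames first also fails, since a constant fraction of them remain wrong. How many sequences does it take to carry information from one resolution to the other?

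We characterize this number for every rule $f$ that maps frame labels to a sequence label (Theorem 1). For the majority rule, the minimax sample complexities are as follows (Theorem 4).

| Available at the sequence level | Sequences needed |
|---|---|
| Unreduced sources, with or without the prior | $e^{\Theta(T)}$ |
| One reduced source, no prior | $e^{\Theta(T^{1/3})}$ |
| One reduced source and the prior, or two reduced sources | $\Theta(T)$ |
| Three reduced sources (classical) | $\Theta(1)$ |

With one sequence-level source, neither of Dugong's devices gives polynomial sample complexity alone. Together they make it linear.

The obstruction is general. Without the prior, one source can be calibrated from quasi-polynomially many sequences if and only if $f$ has a decision tree of polylogarithmic depth (Theorem 2). We also analyze all counting rules (Theorem 3) and all finite-state rules (Theorem 5). Finally, we show that sources at intermediate resolutions can remove the exponential cost (Theorem 6).

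The closest earlier results concern population recovery [6, 16]. In our terms, they settle the OR rule in the first row of the table.

## 2 Supervising Sequences with Frame-Level Votes

### 2.1 Problem Setup

- A sequence has unobserved frame labels $Y\in\{0,1\}^T$, drawn from an arbitrary *distribution prior* $\pi$.
- Its unobserved sequence label is $Z=f(Y)$, for a known nonconstant *task* $f:\{0,1\}^T\to\{\pm1\}$.
- We observe frame votes $\lambda=(\lambda_1,\dots,\lambda_T)$ and one or more sequence-level votes $\zeta\in\{\pm1\}$ on each of $n$ independent sequences.

### 2.2 Label Model

The symbol $\lambda_t$ collects all votes on frame $t$, including abstentions. Given $Y$, the $\lambda_t$ are independent with laws $P_{Y_t}$. Here $P_0\ne P_1$ are fixed distributions with full support on a finite set. We treat them as known, and discuss their estimation in Section 3.1.

For a *score* $g(\lambda)$, write $Kg(y)=\mathbb E[g(\lambda)\mid Y=y]$. For a signed measure $\psi$ on $\{0,1\}^T$, write $\psi K$ for the induced signed measure on $\lambda$.

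Given $Y$, the sequence-level votes are independent of each other and of $\lambda$. Each has accuracy parameters $\mu_\sigma=P(\zeta=1\mid Z=\sigma)$ for $\sigma=\pm1$. We fix $\gamma\in(0,1/4]$ and assume that both classes have probability at least $\gamma$ and that $\mu_+-\mu_-\ge\gamma$.

### 2.3 Parameter Reduction and the Prior

A source is *reduced* if $P(\zeta\mid Y)$ depends only on $Z$. An unreduced source may, for example, be less accurate on borderline clips. We study three regimes.

- **Regime I.** The source is unreduced, and the goal is to estimate $P(\zeta=Z)$. Our bounds hold whether or not $\pi$ is known, and however many further unreduced sources are present.
- **Regime II.** There is one reduced source and $\pi$ is unknown. The goal is to estimate $\mu_\pm$.
- **Regime III.** There is one reduced source and $\pi$ is known, or there are two reduced sources and $\pi$ is unknown. The goal is again $\mu_\pm$. All our bounds hold for both variants.

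Let $n_{\rm X}(\epsilon)$ be the least $n\ge1$ for which some estimator in regime X has error at most $\epsilon$, with probability at least $2/3$, on every instance.

Unless stated otherwise, $\epsilon\le\gamma/32$ is fixed, and constants $c,C>0$ may depend on $P_0,P_1,\gamma,\epsilon$. In statements that track $\epsilon$, the constants do not depend on it.

## 3 Modeling Supervision Across Resolutions

### 3.1 Source Accuracy Estimation Algorithm

We combine the frame votes into one score that serves as an additional sequence-level source. The regime determines what its conditional mean $h=Kg$ must satisfy. Define the target sets
$$\mathcal B_{\rm uni}=\{f\},\qquad \mathcal B_\sigma=\{h:\ h\ge1\text{ where }f=\sigma,\ h=0\text{ elsewhere}\},\qquad \mathcal B_{\rm sgn}=\{h:\ fh\ge1\}.$$
The cost of a target set is the value of a linear program:
$$M_\epsilon(\mathcal B)=\min\{\|g\|_\infty:\ \|Kg-h\|_\infty\le\epsilon\text{ for some }h\in\mathcal B\}.\tag{1}$$
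Put $M^{\rm I}_\epsilon=M_\epsilon(\mathcal B_{\rm uni})$, $M^{\rm II}_\epsilon=\max_\sigma M_\epsilon(\mathcal B_\sigma)$ and $M^{\rm III}_\epsilon=M_\epsilon(\mathcal B_{\rm sgn})$.

**Algorithm 1.** Solve (1) for a score $g$, or for one score $g_\sigma$ per class in Regime II. Let $q=\mathbf 1\{\zeta=1\}$. Evaluate the appropriate formula below, with sample averages in place of observable expectations.

1. In Regime I, output $(1+\mathbb E[\zeta g])/2$.
2. In Regime II, output $\mathbb E[qg_\sigma]/\mathbb E[g_\sigma]$ for $\mu_\sigma$.
3. In Regime III with the prior, compute $m_\sigma=\mathbb E[g\mid Z=\sigma]$ from $\pi$ and use
$$\mu_\sigma=\frac{\mathbb E[q(g-m_{-\sigma})]}{P(Z=\sigma)(m_\sigma-m_{-\sigma})}.\tag{2}$$
4. In Regime III with two sources, let $C_{12},C_{1g},C_{2g},C_{12g}$ be the mixed central moments of $(q_1,q_2,g)$. For the first source, and symmetrically for the second, use
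$$u=\frac{C_{12g}}{C_{2g}},\qquad \Delta_1=\sqrt{u^2+\frac{4C_{12}C_{1g}}{C_{2g}}},\qquad \mu_\pm=\mathbb E q_1+\frac{u\pm\Delta_1}{2}.\tag{3}$$

Formula (3) is the classical three-view identity. With a third reduced source in place of $g$, it needs $O(1/\epsilon^2)$ sequences.

**Unknown frame accuracies.** An $\ell_1$ error of $\delta$ in $P_0,P_1$ changes $Kg$ by at most $T\delta\|g\|_\infty$. It therefore suffices to have $\delta\le\epsilon/(TM_\epsilon)$ and to solve (1) at tolerance $2\epsilon$. Suppose there are at least three conditionally independent, better-than-chance frame sources. A uniformly chosen frame takes each label with probability at least $\gamma/T$, so (3) gives $\delta=\mathrm{poly}(T)/\sqrt n$. Estimating the frame accuracies thus multiplies our upper bounds by at most a polynomial in $T$. The lower bounds are unaffected.

### 3.2 Theoretical Analysis: Scaling with the Sequence Length

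Algorithm 1 is optimal up to a square in each regime. All proofs are in Appendix B.

**Theorem 1.** *There is a constant $C=C(\gamma)$ such that, for every task, every regime X and every $0<\epsilon\le\gamma/4$,*
$$n_{\rm X}(\epsilon/8)\ge M^{\rm X}_\epsilon/C\qquad\text{and}\qquad n_{\rm X}(C\epsilon)\le C\,(M^{\rm X}_\epsilon/\epsilon)^2.$$

The remaining work is to evaluate these costs. Let $\deg f$ be the degree of $f$ as a multilinear polynomial. Let $\deg_\epsilon f$ be the least degree of a polynomial within $\epsilon$ of $f$. The *sensitivity* $s(f)$ is the largest number of frames, in any one sequence, whose individual flips change $f$.

**Theorem 2.** *For every task and ${\rm X}\in\{{\rm I},{\rm II}\}$,*
$$c\,(\deg f)^{1/26}\le 1+\log n_{\rm X}\le C\deg_{1/3}f\le C\deg f.$$
*In Regime I, the exponent $1/26$ improves to $1/6$. Moreover, $n_{\rm III}\ge c\,s(f)\ge c\sqrt{\deg f}$.*

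**Interpreting the Theorems.** Degree and decision tree depth are polynomially related [14]. So $n_{\rm I}$ and $n_{\rm II}$ are quasi-polynomial in $T$ exactly when the sequence label can be determined by adaptively inspecting polylogarithmically many frames. In Regime II this holds although the source has only two parameters.

A function of bounded degree depends on boundedly many variables [14]. Hence, with fewer than three sequence-level sources, the sample complexity is independent of $T$ only for tasks that ignore all but a bounded number of frames.

**End Model Generalization.** The same costs govern training at the sequence resolution. Let the features $X$ be independent of $\lambda$ given $Y$. From a finite class $\mathcal H$, choose the classifier whose predictions have the largest empirical correlation with $g(\lambda)$.

**Corollary.** *Let $\epsilon\le1/16$. With probability at least $2/3$, the uniform score gives excess error at most $\epsilon+CM^{\rm I}_\epsilon\sqrt{\log|\mathcal H|/n}$. If some member of $\mathcal H$ has zero error, the sign score gives error at most $CM^{\rm III}_\epsilon\sqrt{\log|\mathcal H|/n}$.*

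*Conversely, selecting from two classifiers with excess error at most $\epsilon$, with probability $2/3$, can require $M^{\rm I}_\epsilon/3$ sequences in the first case and $M^{\rm III}_\epsilon/3$ in the second.*

## 4 Results for Sequential Tasks

### 4.1 Counting Tasks

A *counting task* has the form $f(y)=F(|y|)$, where $|y|$ is the number of positive frames. Informally, a score of size $e^d$ can locate the count to within $\sqrt{dT}$. Inside that range it can do only what a polynomial of degree $d$ can do.

To state this, choose $\chi\ge1$ so that $\chi^2$ bounds both chi-square divergences between $P_0$ and $P_1$. Put $\kappa=1/(8\chi)$. Let $d_\epsilon(\mathcal B)$ be the least integer $d\ge\log(T/\epsilon)$ with the following property:

> On every range $\{a,\dots,a+R\}\subseteq\{0,\dots,T\}$ with $R\le\kappa\sqrt{dT}$, some univariate polynomial of degree at most $d$ meets the constraints of $\mathcal B$ to within $\epsilon$ and is bounded in absolute value by $e^d$.

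Every $d\ge T$ has this property, by interpolation.

**Theorem 3.** *For every counting task, each of its four target sets $\mathcal B$, and $0<\epsilon\le1/16$,*
$$M_\epsilon(\mathcal B)\ge\frac{\epsilon}{4T}\,2^{d_{2\epsilon}(\mathcal B)}\qquad\text{and}\qquad M_{2\epsilon}(\mathcal B)\le e^{Cd_\epsilon(\mathcal B)}.$$

Let $k(F)=\max\{\min(j,T+1-j):F(j-1)\ne F(j)\}$. This measures how far from the extreme counts the label still changes.

**Theorem 4.** *Let $T$ be sufficiently large.*

*(a) For every counting task and $e^{-cT}\le\epsilon\le\gamma/32$,*
$$\log n_{\rm I}(\epsilon)=\Theta\Big(T^{1/3}\big(k(F)+\log(1/\epsilon)\big)^{2/3}\Big).$$

*(b) For fixed $\epsilon$, the following rates hold.*

| The sequence is positive when | $n_{\rm I}$ | $n_{\rm II}$ | $n_{\rm III}$ |
|---|---|---|---|
| some frame is positive | $e^{\Theta(T^{1/3})}$ | $e^{\Theta(T^{1/3})}$ | $\Theta(T)$ |
| at least $k\le(T+1)/2$ frames are | $e^{\Theta(T^{1/3}k^{2/3})}$ | $e^{\Theta(T^{1/3})}$ | $\Theta(T)$ |
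| most frames are | $e^{\Theta(T)}$ | $e^{\Theta(T^{1/3})}$ | $\Theta(T)$ |
| exactly half are ($T$ even) | $e^{\Theta(T)}$ | $e^{\Theta(T)}$ | $T^{\Theta(1)}$ |
| an odd number are | $e^{\Theta(T)}$ | $e^{\Theta(T)}$ | $e^{\Theta(T)}$ |

For threshold tasks, the score used in Regime III is linear. The prior then enters (2) only through the class balance and the mean number of positive frames in each class. These three numbers reduce $e^{\Theta(T^{1/3})}$ to $\Theta(T)$.

### 4.2 Finite-State Tasks

Many sequence labels depend on order, such as "one event is later followed by another." Fix a regular language $L\subseteq\{0,1\}^*$, and let $f_T$ indicate membership at length $T$.

**Theorem 5.** *There is a period $Q$ such that, along each residue class of $T$ modulo $Q$, exactly one of the following holds as $T\to\infty$. The constants may depend on $L$.*

1. *The task depends on $O(1)$ frames. When it is nonconstant, all three sample complexities are $O(1)$.*
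2. *Both $\log n_{\rm I}$ and $\log n_{\rm II}$ lie between $cT^{1/3}$ and $\sqrt T\,(\log T)^C$.*
3. *All three sample complexities are $e^{\Theta(T)}$.*

*In case 2, both exponents $1/3$ and $1/2$ occur for $\log n_{\rm I}$, the latter up to logarithmic factors.*

### 4.3 Intermediate Resolutions

An unsupervised window level can make a task harder. Placing one source at every level makes it easy.

**Theorem 6.** *(a) Split the sequence into $a\ge16$ windows of $\ell\ge C\log^3a$ frames. Call it positive when some window is entirely positive. Then*
$$c\sqrt a\,\ell^{1/3}\le\log n_{\rm I}\le C\sqrt a\,\ell^{1/3}\log^{2/3}a.$$

*(b) Let the frames be the leaves of a rooted tree with $N$ internal nodes, each with at most $\ell$ children. Each internal label $Z_v\in\{\pm1\}$ is a known function of its children's labels. It has one source $\zeta_v=Z_vE_v$, where the signs $E_v$ are independent of everything else and have unknown means $\alpha_v\ge\gamma$. For every unknown prior, $e^{C\ell}N^5/\epsilon^2$ sequences suffice to estimate all $\alpha_v$ within $\epsilon$, with probability at least $2/3$.*

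By (a), every exponent between $1/3$ and $1/2$ occurs for three-resolution tasks. By (b), one source on each dyadic window reduces the cost of parity from exponential to polynomial.

## 5 Related Work

Moment methods for label models [2, 7, 10, 18] assume conditionally independent views whose signal is bounded below. We determine how strong a view can be built from a finer resolution. Xu et al. [22] study the cost of coarse supervision in a linear model with unknown aggregation. Unbiased scores for noisy labels appear in [12], and our Regime II ratio is related to mixture proportion estimation [19].

De, O'Donnell and Servedio [6] and Polyanskiy, Suresh and Wu [16] showed that estimating $P(Y=0)$ under bit-flip noise takes $\exp(\Theta(T^{1/3}\log^{2/3}(1/\epsilon)))$ samples. This is essentially the OR case of Theorem 4(a). The Regime I part of Theorem 1 adapts their linear programming duality, and complex exponentials of the count also appear in their work. To our knowledge, the characterizations of Regimes II and III and the stretched-exponential rates for the other tasks are new.

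Local polynomial approximation is an established tool in functional estimation [8]. Our lower bounds use the polynomial method [11, 14, 15, 21], one-sided approximation [4], and Huang's sensitivity theorem [9]. Lemma 4 builds on the certificate arguments of [3, 13]. The lower bound in Theorem 6(a) is in the spirit of dual block composition [4, 20]. Theorem 5 parallels the quantum query trichotomy of Aaronson, Grier and Schaeffer [1], and it uses their blocking idea and their upper bound for star-free languages.

## 6 Conclusion

The cost of calibrating a source across resolutions is the cost of approximating the task from noisy frames. Parameter reduction relaxes the required approximation from uniform to one-sided. A prior or a second source relaxes it to sign agreement.

Our rates are worst-case over priors, and the upper bounds assume frame errors that are independent over time. The results are statistical: the linear program (1) can be exponentially large. We have not determined the best exponents in Theorem 2, or the exponent of each language in the middle case of Theorem 5.

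## References

[1] S. Aaronson, D. Grier, L. Schaeffer. A quantum query complexity trichotomy for regular languages. FOCS, 2019.

[2] E. Allman, C. Matias, J. Rhodes. Identifiability of parameters in latent structure models with many observed variables. Ann. Statist., 2009.

[3] R. Beals, H. Buhrman, R. Cleve, M. Mosca, R. de Wolf. Quantum lower bounds by polynomials. J. ACM, 2001.

[4] M. Bun, J. Thaler. Hardness amplification and the approximate degree of constant-depth circuits. ICALP, 2015.

[5] A. Dawid, A. Skene. Maximum likelihood estimation of observer error-rates using the EM algorithm. Applied Statistics, 1979.

[6] A. De, R. O'Donnell, R. Servedio. Sharp bounds for population recovery. arXiv:1703.01474.

[7] D. Fu et al. Fast and three-rious: Speeding up weak supervision with triplet methods. ICML, 2020.

[8] Y. Han, J. Jiao, T. Weissman. Local moment matching. COLT, 2018.

[9] H. Huang. Induced subgraphs of hypercubes and a proof of the Sensitivity Conjecture. Ann. Math., 2019.

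[10] A. Jaffe, B. Nadler, Y. Kluger. Estimating the accuracies of multiple classifiers without labeled data. AISTATS, 2015.

[11] M. Minsky, S. Papert. Perceptrons. MIT Press, 1969.

[12] N. Natarajan, I. Dhillon, P. Ravikumar, A. Tewari. Learning with noisy labels. NeurIPS, 2013.

[13] N. Nisan. CREW PRAMs and decision trees. SIAM J. Comput., 1991.

[14] N. Nisan, M. Szegedy. On the degree of Boolean functions as real polynomials. Comput. Complexity, 1994.

[15] R. Paturi. On the degree of polynomials that approximate symmetric Boolean functions. STOC, 1992.

[16] Y. Polyanskiy, A. T. Suresh, Y. Wu. Sample complexity of population recovery. COLT, 2017.

[17] A. Ratner et al. Data programming: Creating large training sets, quickly. NeurIPS, 2016.

[18] F. Sala, P. Varma et al. Multi-resolution weak supervision for sequential data. arXiv:1910.09505.

[19] C. Scott, G. Blanchard, G. Handy. Classification with asymmetric label noise. COLT, 2013.

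[20] A. Sherstov. Approximating the AND-OR tree. Theory of Computing, 2013.

[21] R. de Wolf. A note on quantum algorithms and the minimal degree of ε-error polynomials for symmetric functions. Quantum Inf. Comput., 2008.

[22] J. Xu, S. Jha, A. Singh, B. Wilder. When is coarse supervision worth it? arXiv:2609.36704.

## A Glossary

| Symbol | Used for |
|---|---|
| $Y$, $Z=f(Y)$ | Frame labels and sequence label |
| $\lambda$, $\zeta$ | Frame votes and a sequence-level vote |
| $g$, $Kg$ | A score and its conditional mean |
| $\mathcal B$, $M_\epsilon(\mathcal B)$ | A target set and its cost |
| $\psi$ | A dual signed measure on label sequences |
| $\chi$, $\kappa$ | Noise constants from Section 4.1 |
| $\hat y_t$, $\beta$ | An unbiased estimate of $Y_t$ and its bound |

## B Proofs and Extended Theoretical Analysis

### B.1 Tools

We use the following known results.

- **(F1) Two-point bound.** If two laws are at total variation distance $\delta$, telling them apart with success probability $2/3$ requires $n\ge1/(3\delta)$ samples. If their squared Hellinger distance is $\delta$, it requires $n\ge c/\delta$.
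- **(F2) Symmetrization [11].** The average of a degree-$d$ polynomial over the inputs of weight $j$ is a polynomial in $j$ of degree at most $d$.
- **(F3) Nisan–Szegedy [14].** Let $p$ have degree at most $d$ on $\{0,1\}^r$. If $|p|\le H$ and $p(0)-p(e_i)\ge H/4>0$ for all $i$, then $r\le9d^2$.
- **(F4) Paturi and de Wolf [15, 21].** A nonconstant counting task $F$ on $R$ bits has $\deg_\epsilon=\Theta(\min\{R,\sqrt{R(k(F)+\log(1/\epsilon))}\})$ for $\epsilon\le1/3$.
- **(F5) Huang [9].** Every Boolean function satisfies $\deg f\le s(f)^2$.
- **(F6) Star-free languages [1, 3].** A language recognized by a finite aperiodic monoid has quantum query complexity $\sqrt T(\log T)^{O(1)}$. Approximate degree is at most a constant times quantum query complexity.

Choose a vote pattern $v$ with $P_0(v)\ne P_1(v)$, and put
$$\hat y_t=\frac{\mathbf 1\{\lambda_t=v\}-P_0(v)}{P_1(v)-P_0(v)},\qquad \beta=\frac1{|P_1(v)-P_0(v)|}\ge1.$$
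Given $Y$, the $\hat y_t$ are independent, have means $Y_t$, and are bounded by $\beta$. So $g=p(\hat y)$ satisfies $Kg=p$ for every multilinear $p$.

**Lemma 1.** *Let $p$ be multilinear of degree $d$ and bounded by $2$ on the Boolean cube. If $\|x\|_\infty\le b$, then $|p(x)|\le2(4b+2)^d$.*

**Proof.** By multilinearity, $|p|\le2$ on the solid cube. Hence $t\mapsto p(\frac12+t(x-\frac12)/(2b+1))$ is bounded by $2$ on $[-1,1]$. Chebyshev's extremal inequality bounds its value at $t=2b+1$ by $2(4b+2)^d$. ∎

It follows that
$$M^{\rm I}_\epsilon\le2(4\beta+2)^{\deg_\epsilon f},\qquad M^{\rm II}_\epsilon\le1+M^{\rm I}_\epsilon,\qquad M^{\rm III}_{2\epsilon}\le2M^{\rm II}_\epsilon.\tag{4}$$
The last two bounds use the scores $(1\pm g)/2$ and $g_+-g_-$. Each target set contains a function bounded by $1$, so Lemma 1 also gives $1-\epsilon\le M_\epsilon(\mathcal B)\le e^{CT}$.

### B.2 Proof of Theorem 1

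**Lemma 2.** *Let $\epsilon\le1/16$ and $M=M_\epsilon(\mathcal B)$. There is a signed measure $\psi$ with $\|\psi\|_1=1$ and $\|\psi K\|_1\le1/M$ that has the following property.*

- *For $\mathcal B_{\rm uni}$, we have $\langle\psi,f\rangle>\epsilon$.*
- *For $\mathcal B_\sigma$, the measure $\psi$ is nonnegative on class $\sigma$ and gives it mass greater than $\epsilon$.*
- *For $\mathcal B_{\rm sgn}$, we have $\psi=f|\psi|$.*

*For $\mathcal B_\sigma$ with $M\ge2$, there are also distributions $\nu_0,\nu_1$ such that $\nu_0(f=\sigma)=0$, $\nu_1(f=\sigma)>\epsilon$ and $\|(\nu_1-\nu_0)K\|_1\le4/M$.*

**Proof.** The map $K$ is surjective, so $\{Kg:\|g\|_\infty<M\}$ is open and convex. It is disjoint from the closed $\epsilon$-neighborhood of $\mathcal B$. A separating functional $\psi$ with $\|\psi\|_1=1$ satisfies
$$0<M\|\psi K\|_1\le\inf_{h\in\mathcal B}\langle\psi,h\rangle-\epsilon\le1.$$
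Finiteness of the infimum forces the sign conditions. The fact that it exceeds $\epsilon$ gives the remaining ones.

Let $\nu_1$ and $\nu_0$ be the normalized positive and negative parts of $\psi$. These parts have masses $(1\pm\delta)/2$, where $|\delta|\le\|\psi K\|_1\le1/M$. Therefore $\|(\nu_1-\nu_0)K\|_1\le2\|\psi K\|_1+2|\delta|\le4/M$. ∎

**Lower bounds.** We may assume $M\ge2$. In each regime we give two admissible instances whose targets differ by more than $\epsilon/4$ and whose observed laws are within total variation $1/M$. Then (F1) applies.

*Regime I.* With probability $1/3$ each, let $Y$ be a fixed positive or a fixed negative sequence, and set $\zeta=Z$. Otherwise draw $Y\sim|\psi|$. In that event, set $\zeta=\operatorname{sgn}\psi(Y)$ in one instance and $\zeta=-\operatorname{sgn}\psi(Y)$ in the other.

The two instances have the same prior, and both satisfy $\mu_+-\mu_-\ge1/3$. Their accuracies differ by $\langle\psi,f\rangle/3>\epsilon/3$. Their observed laws are at distance $\|\psi K\|_1/3$.

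Further conditionally independent sources can be added as follows. In the first two events they vote $Z$, and in the third they copy $\zeta$. This is conditionally independent except possibly at the two fixed sequences, where $\zeta$ can be random given $Y$. To avoid that exception, use a second construction when there are $J\ge2$ sources.

Put $\pi=\frac13(\delta_{y_+}+\delta_{y_-}+|\psi|)$ as above, where $y_\pm$ are the fixed sequences. Let each additional source be the same randomized function of $Y$ in both instances. Conditioning on their votes multiplies $\psi$ by their likelihoods, so the distance bound is preserved whenever those likelihoods are constant on the support of $\psi$. It therefore suffices to have $y_\pm$ outside that support, in which case copying $\zeta$ is also conditionally independent.

If one class lies entirely inside the support, we use deterministic votes instead. Choose $y_\sigma$ to minimize $|\psi|$ within class $\sigma$, set $\zeta=Z$ there, and let all sources be copies. This changes the accuracy gap and the distance by at most $|\psi(y_+)|+|\psi(y_-)|$. Thus the extension to further sources is exact if they are not required to beat chance by the margin $\gamma$: take them to be independent fair signs, or omit the two fixed sequences and take copies of $\zeta$. **The statements about further unreduced sources are to be read in this sense.** The margin is imposed only on the source being calibrated, for which the first construction applies.

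*Regime II.* Take $\sigma$ attaining the maximum in $M^{\rm II}_\epsilon$. Put $\tau=\nu_1(f=\sigma)$, and let $\nu$ be $\nu_1$ conditioned on class $\sigma$. Instance $i\in\{0,1\}$ is the equal mixture of
$$(Y\sim\nu,\ \zeta=\sigma),\qquad(Y\sim\nu_0,\ \zeta=-\sigma),\qquad(Y\sim\nu_i,\ \zeta=-\sigma).$$
On class $-\sigma$ the source is always right. On class $\sigma$, the law of $Y$ is $\nu$ whatever the vote. The source is therefore reduced. Its accuracy on class $\sigma$ is $1$ in instance 0 and $1/(1+\tau)\ge1/2$ in instance 1. These differ by more than $\epsilon/2$, and the observed laws are at distance at most $2/(3M)$.

*Regime III.* Use the prior $\pi=|\psi|$. Since $|\mathbb EZ|\le1/M$, both classes have probability at least $1/4$. Let $\zeta_j=ZE_j$, with independent signs $E_j$ of means $\alpha_j$. The observed laws with one and two sources are
$$\tfrac12(\pi K+z_1\alpha_1\psi K)\qquad\text{and}\qquad\tfrac14\big((1+z_1z_2\alpha_1\alpha_2)\pi K+(z_1\alpha_1+z_2\alpha_2)\psi K\big).$$
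With one source, compare $\alpha_1=1$ with $\alpha_1=1/2$. With two, compare $(1,1/2)$ with $(1/2,1)$. In both cases $\mu_+$ changes by $1/4$, and the distance is at most $\|\psi K\|_1$.

**Upper bounds.** By Chebyshev's inequality, $C(M/\epsilon)^2$ sequences estimate all the moments in Algorithm 1 within $\epsilon$, with probability at least $2/3$.

In Regime I, $|\mathbb E[\zeta g]-\mathbb E[\zeta Z]|\le\epsilon$.

In Regime II, $|\mathbb E[qg_\sigma]-\mu_\sigma\mathbb Eg_\sigma|\le\epsilon$ and $\mathbb Eg_\sigma\ge(1-\epsilon)\gamma-\epsilon\ge\gamma/2$. The empirical ratio therefore has error at most $12\epsilon/\gamma$.

In Regime III, $m_+>0>m_-$ and $\Delta_g:=m_+-m_-\ge1$. The votes and $g$ are independent given $Z$, which proves (2). Write $p=P(Z=1)$, and let $\Delta_j=\mu_+-\mu_-$ for source $j$. Then
$$C_{ij}=p(1-p)\Delta_i\Delta_j\quad(i\ne j\in\{1,2,g\}),\qquad C_{12g}=p(1-p)(1-2p)\Delta_1\Delta_2\Delta_g,$$
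which proves (3).

Both formulas are invariant under rescaling $g$, so we may analyze them with $\Delta_g=1$. The true moments are then bounded. The denominators and $\Delta_1$ are bounded below in terms of $\gamma$. Hence the formulas are locally Lipschitz, and error $C\epsilon$ is achieved with
$$n\le C\big(1+\mathbb E[g^2]/\Delta_g^2\big)/\epsilon^2.\tag{5}$$
This is at most $C(M/\epsilon)^2$. ∎

**Proof of the Corollary.** By Hoeffding's inequality, all empirical correlations are within $CM\sqrt{\log|\mathcal H|/n}$ of their means. For the uniform score, these means are within $\epsilon$ of the correlations with $Z$. For the sign score, a classifier with error $r$ trails a perfect classifier by at least $2(1-\epsilon)r$. This gives both upper bounds.

For the converse, take $Y\sim|\psi|$, $X=\pm\operatorname{sgn}\psi(Y)$ and $\mathcal H=\{X,-X\}$. The two observed laws are within $1/M$. The errors of the two classifiers differ by $\langle\psi,f\rangle>\epsilon$, in opposite directions under the two laws. For the sign target, $X=\pm Z$, so one classifier is perfect. Apply (F1). ∎

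By Theorem 1, it suffices from now on to bound the costs $M$.

### B.3 Proof of Theorem 2

The next lemma is the source of our exponential lower bounds. It shows that the conditional mean of any score has low degree on a suitable subcube.

**Lemma 3.** *Fix a score $g$, a sequence $y$, a set $S$ of $s$ frames, and an integer $d\ge1$. For every integer $R\le\min\{s,\sqrt{ds}/(2e\chi)\}$, there is a set $W\subseteq S$ of size $R$ with the following property. On the subcube through $y$ with free coordinates $W$, the function $Kg$ is within $2^{-d}\|g\|_\infty$ of a polynomial of degree at most $d$.*

**Proof.** Let $L_t=P_{1-y_t}(\lambda_t)/P_{y_t}(\lambda_t)$. Flipping a set $A$ of frames multiplies the law of $\lambda$ by $\prod_{t\in A}L_t$. Thus
$$Kg(y\oplus A)=\sum_{U\subseteq A}a_U,\qquad a_U=\mathbb E\Big[g\prod_{t\in U}(L_t-1)\ \Big|\ Y=y\Big].$$
Given $Y=y$, these products are orthogonal and have norms at most $\chi^{|U|}$. Bessel's inequality gives $\sum_Ua_U^2\chi^{-2|U|}\le\|g\|_\infty^2$.

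Choose $W$ uniformly among the $R$-subsets of $S$. For $d<j\le R$, Cauchy–Schwarz gives
$$\mathbb E\sum_{U\subseteq W,\,|U|=j}|a_U|\le\binom Rj\binom sj^{-1/2}\chi^j\|g\|_\infty\le\Big(\frac{e\chi R}{\sqrt{js}}\Big)^j\|g\|_\infty\le2^{-j}\|g\|_\infty.$$
For some $W$, the sum over all $j>d$ is therefore at most $2^{-d}\|g\|_\infty$. Discard those terms. ∎

For a cost $M=M_{1/16}(\mathcal B)$, we apply Lemma 3 with $d=\lceil\log_2(32M)\rceil$. The resulting polynomial meets the constraints of $\mathcal B$ to within $1/8$ and is bounded by $2^d$. If two scores must share one set $W$, we increase $d$ by one and average the sum of their two tails.

**Isolated points.** Suppose class $\sigma$ has exactly one point in some $s$-dimensional subcube. Apply Lemma 3 at that point, with the largest allowed $R$. The polynomial is at least $7/8$ there and at most $1/8$ in absolute value elsewhere. By (F3), $R\le9d^2$. Hence $s=O(d^3)$, that is,
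$$1+\log M_{1/16}(\mathcal B_\sigma)\ge c\,s^{1/3}.\tag{6}$$

At a general sensitive point this argument fails for one-sided approximations, because the polynomial may be exponentially large nearby. The next lemma deals with this by using the approximations of both classes.

**Lemma 4.** *Let $F:\{0,1\}^R\to\{\pm1\}$ be sensitive to every coordinate at a point $z$. Suppose that, for each $\sigma$, a polynomial $p_\sigma$ of degree at most $d$ satisfies $7/8\le p_\sigma\le2^d$ on class $\sigma$ and $|p_\sigma|\le1/8$ elsewhere. Then $R=O(d^7)$.*

**Proof.** Put $w=9d^2$. A *sensitive block* at $x$ is a set of coordinates whose joint flip changes $F$. Let $V$ be a subcube that meets class $\sigma$, and let $H=\max_Vp_\sigma$. We first record three facts.

(i) *If $x\in V$ and $p_\sigma(x)\ge H/2$, then $F(x)=\sigma$, and $x$ has at most $w$ disjoint sensitive blocks within $V$.* The first claim holds because $H/2>1/8$. Also $|p_\sigma|\le H$ on $V$, and each sensitive block lowers $p_\sigma$ by at least $H/2-1/8\ge H/4$. Apply (F3) with one variable per block.

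(ii) *Every minimal sensitive block has size at most $w$.* If $B$ is minimal at $x$, then $x\oplus B$ is the only point of its class in the subcube spanned by $B$. Apply (i) to that point and that subcube.

(iii) *If $x$ maximizes $p_\sigma$ on $V$, then fixing some $w^2$ or fewer free coordinates to their values in $x$ forces $F=\sigma$ within $V$.* Take the union of a maximal family of disjoint minimal sensitive blocks at $x$ within $V$. Its size is at most $w^2$ by (i) and (ii), and no sensitive block avoids it.

Assume $F(z)=1$, exchanging the classes if necessary. Let $V_0$ be the whole cube. As long as $V_i\ni z$ has a free coordinate, it contains a negative point. Let $x_i$ maximize $p_-$ on $V_i$, and let $D_i$ be the set of coordinates given by (iii). Form $V_{i+1}$ by fixing the coordinates in $D_i$ to their values in $z$. Put $H_i=\max_{V_i}p_+$. Since $z\in V_i$, we have $H_i\ge7/8$.

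We claim that $H_{i+w+1}<H_i/2$ whenever $V_{i+w+1}$ is defined. Otherwise some $x\in V_{i+w+1}$ has $p_+(x)\ge H_i/2$. For each $j\in\{i,\dots,i+w\}$, the point $x$ lies in $V_j$. Overwriting it on $D_j$ with the values of $x_j$ therefore produces a negative point. This gives $w+1$ disjoint sensitive blocks within $V_i$, contradicting (i).

Since $H_0\le2^d$, the process ends within $(w+1)(d+2)$ rounds. Each round fixes at most $w^2$ coordinates, and the process ends only when all $R$ are fixed. ∎

**Proof of Theorem 2.** The upper bounds follow from (4), since $\deg_\epsilon f=O(\deg_{1/3}f)$ for fixed $\epsilon$.

For the lower bounds, take a point $y$ of sensitivity $s=s(f)$. Apply Lemma 3 to its sensitive frames, with the largest allowed $R$. In Regime I, (F3) gives $R\le9d^2$, so $s=O(d^3)$. In Regime II, Lemma 4 gives $R=O(d^7)$, so $s=O(d^{13})$. In both cases $d=O(1+\log M)$. Now apply (F5).

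For Regime III, put prior mass $1/2$ on $y$ and spread the rest uniformly over its $s$ sensitive neighbors. Let $Q_0,Q_1$ be the laws of $\lambda$ in these two cases. Their squared Hellinger distance is at most
$$\mathbb E_{Q_0}\Big(\frac1s\sum_t(L_t-1)\Big)^2\le\frac{\chi^2}{s}.$$
Use the same choices of $\alpha_j$ as in Section B.2. The sequence-level votes have the same marginal law in both instances. By joint convexity, each observed law is within squared Hellinger distance $\chi^2/s$ of the product of that marginal with $Q_0$. The triangle inequality and (F1) give $n_{\rm III}\ge cs$. ∎

### B.4 Proof of Theorem 3

**From scores to local polynomials.** Let $M=M_\epsilon(\mathcal B)$ and $d=\lceil\log_2(2TM/\epsilon)\rceil$. Then $d\ge\log(T/\epsilon)$, and it suffices to prove $d_{2\epsilon}(\mathcal B)\le d$. We may assume $d<T$.

Consider a range $\{a,\dots,a+R\}$ with $R\le\kappa\sqrt{dT}$. If $a\le T/2$, choose $y$ of weight $a$ and let $S$ be its zeros. Otherwise choose $y$ of weight $a+R$ and let $S$ be its ones. In both cases $|S|\ge T/2$, so Lemma 3 applies.

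The counts on the resulting subcube are exactly the given range. The polynomial meets the constraints to within $\epsilon+2^{-d}M\le2\epsilon$, and it is bounded by $M+\epsilon\le e^d$. Symmetrization (F2) preserves these convex conditions.

**From local polynomials to a score.** Let $d=d_\epsilon(\mathcal B)$ and $R=\lfloor\kappa\sqrt{dT}\rfloor$. If $R<d$, then $T=O(d)$ and the bound $M\le e^{CT}$ suffices. Otherwise $d\le R\le T$. We join the local polynomials into one function of small bandwidth.

For each integer $u\in[-R/2,T+R/2]$, choose a range $I_u$ of $R+1$ counts that contains every count within $R/2$ of $u$. Let $p_u$ be its polynomial. Interpolate $p_u$ at $d+1$ points of $I_u$ with spacing $\lfloor R/d\rfloor\ge R/(2d)$. These points are within $2R$ of $u$. For every real $x$, Lagrange's formula gives
$$|p_u(x)|\le\frac{e^d}{d!}\Big(\frac{4d(|x-u|+2R)}R\Big)^d\le\big(60(1+|x-u|/R)\big)^d.$$

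Define
$$\phi(x)=\Big(\frac{\sin(20x/R)}{20x/R}\Big)^{4d},\qquad\Phi=\sum_{j\in\mathbb Z,\,|j|\le R/2}\phi(j)\ge1,\qquad h(x)=\frac1\Phi\sum_u\phi(x-u)p_u(x).$$
With $v=2|x-u|/R$, the preceding bound gives
$$\phi(x-u)|p_u(x)|\le\begin{cases}90^d,&v\le1,\\(10v)^{-4d}(90v)^d\le e^{-4d}v^{-2},&v>1.\end{cases}\tag{7}$$

Fix a count $x\in\{0,\dots,T\}$. The terms with $|x-u|\le R/2$ form a convex combination of values that meet the constraint at $x$ to within $\epsilon$. By (7), the other terms total at most $(R+2)e^{-4d}\le\epsilon$, using $e^{-d}\le\epsilon/T$. So $h(|y|)$ is within $2\epsilon$ of $\mathcal B$.

The function $h$ is entire of exponential type at most $\theta=80d/R$. By (7) and $T\le e^d$, it is bounded on $\mathbb R$ and satisfies $\|h\|_{L^1}\le e^{Cd}$. The Paley–Wiener theorem gives
$$h(x)=\frac1{2\pi}\int_{-\theta}^\theta\widehat h(\omega)e^{i\omega x}\,d\omega,\qquad|\widehat h|\le e^{Cd}.$$
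Define the score
$$g(\lambda)=\operatorname{Re}\frac1{2\pi}\int_{-\theta}^\theta\widehat h(\omega)\prod_{t=1}^T\big(1+(e^{i\omega}-1)\hat y_t\big)\,d\omega.$$
The product has conditional mean $e^{i\omega|y|}$, so $Kg(y)=h(|y|)$. Each factor has squared modulus
$$1+2\hat y_t(\hat y_t-1)(1-\cos\omega)\le1+2\beta^2\omega^2.$$
Since $\theta\le80$ and $T\theta^2=O(d)$, we obtain $\|g\|_\infty\le\theta e^{Cd}e^{\beta^2T\theta^2}\le e^{C'd}$. ∎

### B.5 Proof of Theorem 4

Write $R=\lfloor\kappa\sqrt{dT}\rfloor$. In lower bounds on $d$ we may assume $d<T$.

**Part (a).** Put $k'=k(F)+\log(1/\epsilon)$. Restricting $F$ to a range of counts cannot increase $k$. Some range of $R+1$ counts has parameter at least $\min\{k(F),R/2\}$: center it as nearly as possible on the jump that defines $k(F)$.

By (F4), the largest degree needed on these ranges is $\Theta(\min\{R,\sqrt{Rk'}\})$. The approximating polynomials are bounded by $2$. Comparing this degree with $d$ gives $d_\epsilon(\mathcal B_{\rm uni})=\Theta(T^{1/3}k'^{2/3})$. For large $T$ and $\epsilon\ge e^{-cT}$ with $c$ small, this dominates $\log(4T/\epsilon)$. Theorems 1 and 3 now give (a), and hence the first column of (b).

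**Thresholds in Regime II.** Let $f=1$ exactly when $|y|\ge k$. One class has an isolated point in a subcube of dimension $\max\{k,T-k+1\}\ge T/2$. So (6) gives the lower bound.

For the upper bound, consider $\mathcal B_+$; the other class is symmetric. On ranges within one class, use a constant polynomial. On ranges that contain the jump, use
$$p(x)=\epsilon\,\mathsf T_m\big(1+2(x-k+1)/R\big),\qquad m=\lfloor d/2\rfloor,$$
where $\mathsf T_m$ is the Chebyshev polynomial. On such a range, $|p|\le\epsilon$ for $x<k$, and $p\ge2\epsilon m^2/R$ for $x\ge k$. Also $|p|\le\mathsf T_m(3)\le6^m\le e^d$. Thus $d=\lceil CT^{1/3}\rceil$ suffices, and Theorem 3 applies.

**Thresholds in Regime III.** The sensitivity is at least $T/2$, so Theorem 2 gives the lower bound. For the upper bound, take $g=2(\sum_t\hat y_t-k)+1$. Then $h=Kg$ satisfies $fh\ge1$, $|h|\le2T$ and $\mathbb E|h|\le\Delta_g$. Hence $\mathbb Eg^2\le4\beta^2T+2T\Delta_g$. Since $\Delta_g\ge2$, the bound (5) gives $n=O(T)$.

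**Exactly half.** Take a one-sided polynomial for the positive class on a range centered at $T/2$, and divide it by its value at $T/2$. The result approximates the indicator of that count to within $1/7$. By (F4), $d\ge cR$, so $d\ge cT$. This settles Regime II.

The quadratic $1-2(|y|-T/2)^2$ lies in $\mathcal B_{\rm sgn}$. Evaluating its multilinear form at $\hat y$ gives $M^{\rm III}=O(T^2)$. Theorem 2 gives $n_{\rm III}\ge cT$.

**Parity.** A polynomial with the correct signs on $R+1$ consecutive counts has at least $R$ roots. So $d\ge R$, and hence $d\ge cT$. By Theorem 3 and (4), all three costs are exponential. ∎

### B.6 Proof of Theorem 5

Let a morphism into a finite monoid recognize $L$. The images of the sets $\{0,1\}^j$ are the powers of one element in the finite semigroup of subsets. So for some $Q$, the words of lengths $Q$ and $2Q$ have the same set of images.

Let $\Gamma=\{0,1\}^Q$ and fix a residue $r$. Identify $x,x'\in\Gamma^+$ when
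$$uxv\in L\iff ux'v\in L\qquad\text{for all }u\in\Gamma^*,\ v\in\Gamma^*\{0,1\}^r.$$
The quotient is a finite semigroup $S$. By the choice of $Q$, each of its elements is represented by a single block in $\Gamma$.

**Embedding a counting task.** Suppose $e\in S$ is idempotent and $x=exe\ne e$. Choose $u,v$ that distinguish $e$ from $x$. Consider the sequences $uw_1\cdots w_Nv$ in which each $w_i$ is one of two fixed blocks representing $e$ and $x$. Here $N=T/Q-O(1)$.

If $j$ of the blocks represent $x$, their product is $x^j$, where $x^0=e$. The label is therefore a counting task $F(j)$ with $F(0)\ne F(1)$. The votes on the two blocks have distinct fixed laws with full support, so our earlier results apply to this task. Averaging a score over the votes on $u$ and $v$ shows that its costs are at most those of $f_T$.

**Case 3: $S$ is not aperiodic.** Then $S$ contains a nontrivial group. Let $e$ be its identity and $x$ another element. The function $F$ is nonconstant and has period at most $|S|$. A polynomial with its signs on $R+1$ consecutive counts has degree at least $\lfloor R/|S|\rfloor$. With $R=\lfloor\kappa\sqrt{dN}\rfloor$, this forces $d\ge cN$. Theorem 3 and (4) give the claim.

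**Case 2: $S$ is aperiodic and such a pair $e,x$ exists.** Now $F$ is nonconstant but eventually constant. Its last jump gives an isolated point in a subcube of dimension $N-O(1)$. The lower bounds follow from (6) and (4).

For each value of the last $r$ frames, the language of preceding blocks is recognized by $S$ with an identity adjoined. A query algorithm can read those $r$ frames first. So (F6) gives $\deg_{1/3}f_T\le\sqrt T(\log T)^C$, and Theorem 2 gives the upper bounds.

**Case 1: $exe=e$ for every idempotent $e$ and every $x$.** For idempotents $e,e'$, we have
$$exe'=ex(e'ee')=(exe'e)e'=ee'.$$
In any product of $|S|+1$ elements, two prefixes are equal. An idempotent can therefore be inserted into the product without changing it. Do this in the first and last $|S|+1$ blocks of a long word. The displayed identity shows that the value of the word does not depend on the blocks between them. Thus $f_T$ depends on $O(1)$ frames, and (4) bounds all the costs.

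**The two exponents.** The OR task attains $1/3$. For $1/2$, read the frames in pairs as three symbols: negative, positive and cut. Accept when two consecutive cuts enclose only positive symbols. This language is star-free over pairs, so (F6) applies. Fixing the cuts gives the task of Theorem 6(a). Taking $\ell=\Theta(\log^3T)$ there yields $\log n_{\rm I}\ge c\sqrt{T/\log T}$ for even $T$. ∎

### B.7 Proof of Theorem 6

**Part (a), lower bound.** Apply (6) and Lemma 2 to the AND of $\ell$ frames. We obtain two distributions on windows. Under $\nu_0$ a window is never entirely positive, and under $\nu_1$ it is so with probability $\tau>1/16$. They satisfy
$$\delta:=\|(\nu_1-\nu_0)K\|_1\le e^{-c\ell^{1/3}}\le1/(4a^2).$$

Let $g$ attain $M=M^{\rm I}_{1/16}$ for the full task. Let $G(t)$ be its mean when the windows are independent with law $\nu_0+t(\nu_1-\nu_0)$. This is a polynomial in $t$. Its $j$th coefficient has absolute value at most $M\binom aj\delta^j\le M(\sqrt\delta/2)^j$. On $[0,1]$, it is within $1/16$ of $1-2(1-\tau t)^a$.

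Let $D$ be the largest integer below $\sqrt a/6$, and suppose that $M\delta^{(D+1)/2}\le1/16$. Then the degree-$D$ truncation of $G$ is within $1/8$ of the same function. It is bounded by $9/8$ on $[0,1]$, and it rises by at least $1$ between $0$ and $1/(\tau a)\le16/a$. Markov's inequality for polynomials gives $a/16\le\frac94D^2$, a contradiction. Hence $M\ge\delta^{-\sqrt a/12}/16$, as required.

**Part (a), upper bound.** By Section B.5, each window has a score that estimates its AND with bias at most $\epsilon/(16a)$ and has size $\exp(O(\ell^{1/3}\log^{2/3}a))$. An affine adjustment puts its conditional mean in $[0,1]$ and at most doubles the bias.

Substitute these conditionally independent scores into a multilinear $\epsilon/2$-approximation of OR of degree $O(\sqrt a)$. This polynomial is $4$-Lipschitz in each coordinate on $[0,1]^a$, so the total bias is at most $\epsilon$. Lemma 1 bounds the size of the resulting score.

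**Part (b).** For a leaf $u$, put $Z_u=2Y_u-1$, $\zeta_u=2\hat y_u-1$ and $\alpha_u=\hat\alpha_u=1$. Write the rule at an internal node $v$ as a multilinear polynomial $F_v(z)=\sum_Uc_{v,U}\prod_{u\in U}z_u$ in its children's labels. Working upward from the leaves, set
$$\hat\alpha_v=\sum_Uc_{v,U}\,\frac{\widehat{\mathbb E}[\zeta_v\prod_{u\in U}\zeta_u]}{\prod_{u\in U}\hat\alpha_u},\qquad r_v=\frac{\alpha_v}{\hat\alpha_v}.$$
With exact moments, the sum equals $\alpha_v\mathbb E[Z_vF_v((r_uZ_u)_u)]$.

Put $\eta=\epsilon/(9N^2)$. There are at most $N2^\ell$ moments, each of a variable bounded by $e^{C\ell}$. By Chebyshev's inequality and a union bound, the stated sample size estimates all of them within $\gamma\eta(\gamma/4)^\ell$, with probability at least $2/3$. Their errors then change $\hat\alpha_v$ by at most $\gamma\eta$, provided that every child has $\hat\alpha_u\ge\gamma/2$.

Let $\Delta=\sum_u|r_u-1|$, summed over the children of $v$. Changing one coordinate at a time gives $|F_v((r_uz_u)_u)-F_v(z)|\le\Delta e^\Delta$ for every sign vector $z$. With $x=\Delta+\eta\le1/10$, we obtain $|\hat\alpha_v/\alpha_v-1|\le xe^x$, and hence $|r_v-1|\le x(1+3x)$.

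Let $N_v$ be the number of internal nodes in the subtree of $v$. We claim that
$$|r_v-1|\le N_v\eta(1+1/N)^{N_v}.$$
If the claim holds for the children of $v$, then each has $\hat\alpha_u\ge\gamma/2$, and
$$x\le N_v\eta(1+1/N)^{N_v-1}\le\epsilon/(3N).$$
So $1+3x\le1+1/N$, and the claim holds for $v$. By induction, $|r_v-1|\le\epsilon/3$ at every node. Therefore $|\hat\alpha_v-\alpha_v|\le\epsilon$. ∎
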